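\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}

\title{Elementary Remainder Bounds for Probabilistic Value Estimation via the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values and other probabilistic values are usually estimated from a random sample of coalitions. Liu, Lee, Zhang, and Tang showed that the standard estimators equal an average of influence terms plus a remainder that is small in mean square. Their proof for weighted least squares uses the matrix Bernstein inequality, operator-norm moment bounds, and decoupling in an injective tensor norm. We give a short proof that needs none of these tools. Substituting the first-order approximation into the normal equations leaves a single vector, whose mean square is found by expanding the square. The only other probabilistic input is a lower bound on one eigenvalue, which we derive from a scalar inequality and the spectral theorem. The argument is self-contained, has explicit constants, and removes the logarithmic factors from the original bound. We also shorten the proof of the companion bound for self-normalized estimators.
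\end{abstract}

\section{Introduction}

Data valuation and feature attribution both ask how much each of $n$ players contributes to a utility $u:2^{[n]}\to\R$. A probabilistic value \cite{Weber} answers with
\[
\phi_i(u)=\sum_{S\subseteq[n]\setminus\{i\}}\alpha_i(S)\{u(S\cup\{i\})-u(S)\},
\]
where each $\alpha_i$ is a probability distribution. The Shapley value is the best-known example. Since the sum has exponentially many terms, it is estimated from $m$ sampled coalitions. One family of estimators averages the sampled utilities with self-normalized weights \cite{SVARM,OFA}. A second family, which includes KernelSHAP \cite{KernelSHAP} and LeverageSHAP \cite{LeverageSHAP}, fits a weighted least-squares (WLS) regression.

Liu, Lee, Zhang, and Tang \cite{LLZT} found a first-order expansion shared by these families and used its variance to design a new estimator. Their criterion is justified by two non-asymptotic bounds on the remainder, one for each family \cite[Theorems~1 and~2]{LLZT}. The WLS bound is the main technical result. Its proof follows a familiar route for linear regression (compare \cite[Theorem~2.1]{KBBC}): the remainder is bounded by the operator norm of the Gram-matrix fluctuation times the length of the average score. These two factors depend on the same sample, and controlling their product requires both matrix concentration and decoupling.

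Our key observation is that this product of norms need never be formed. The normal equations involve the fluctuation only through its action on the average score. That is a Euclidean vector, and its mean square is computed in the same way as the fourth moment of a sum of independent variables. It then suffices to bound the sample Gram matrix from below, which takes a short direct argument. This proves the WLS theorem in a sharper form (Section~\ref{sec:bounds}). The complete proof is in Appendix~\ref{app:wls}.

Several ingredients have precedents. We keep the whitening and the split into a good and a bad event from \cite{LLZT}. The closest earlier use of our vector is by Chang, Kuchibhotla, and Rinaldo \cite[Section~3.1]{CKR}, who split it into diagonal terms and a degenerate $U$-statistic to debias linear contrasts of least squares. Pairing an eigenvalue lower bound with a second-moment estimate is standard in randomized least squares \cite{DMMS}, where it controls the error itself; we apply it to the remainder. Our eigenvalue bound is a weak form of the matrix Chernoff inequality \cite{AW,Tropp}. Its proof follows the recursion of Ahlswede and Winter \cite{AW}, but replaces the Golden--Thompson inequality by the device behind the generalized Klein inequality \cite[Proposition~3]{Petz}. That device was used for matrix concentration in \cite[Lemma~3.4]{MJCFT}. None of these results is invoked in our proofs.

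\section{Problem Setup}

We follow the setting of \cite{LLZT}. For a matrix $A\in\R^{n\times d}$, the target is $\tau(u)=A^\top\phi(u)$. We observe $u$ at i.i.d.\ coalitions $S_1,\dots,S_m\sim q$. All expectations are under $q$, and suprema over coalitions are taken over its support. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the semidefinite order.

\textbf{Weighted average representation.}
By linearity, $\tau(v)=\sum_S\rho(S)v(S)$ for every set function $v$, with fixed coefficients $\rho(S)\in\R^d$. We assume that $q>0$ wherever $\rho\ne0$. With $\gamma=\rho/q$, this reads $\tau(v)=\E[\gamma(S)v(S)]$.

\textbf{Weighted least-squares representation.}
Let $w\ge0$ be a weight supported within the support of $q$, and put $\tilde w=w/q$. A feature map $z(S)\in\R^{d_z}$ and a readout matrix $C_A\in\R^{d_z\times d}$ represent the target if, for every set function $v$,
\begin{equation}\label{eq:rep}
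\tau(v)=C_A^\top\beta
\quad\text{whenever $\beta$ minimizes}\quad
\E\bigl[\tilde w(S)\{v(S)-z(S)^\top\beta\}^2\bigr].
\end{equation}

\section{First-Order Representation}

Given an estimator $\hat\tau_m$ and a working surrogate $h:2^{[n]}\to\R$, the influence term $\psi_h$ and the remainder $r_m$ of \cite{LLZT} are defined by
\begin{equation}\label{eq:expansion}
\psi_h=\gamma\,(u-h)+\tau(h)-\tau(u),
\qquad
\hat\tau_m-\tau(u)=\frac1m\sum_{t=1}^m\psi_h(S_t)+r_m .
\end{equation}
Since $\E\psi_h=0$, the average has mean square $V/m$, where $V=\E\|\psi_h\|^2$. By the triangle inequality, the root mean squared error of $\hat\tau_m$ is within $(\E\|r_m\|^2)^{1/2}$ of $(V/m)^{1/2}$. We now record $\psi_h$ for each family.

\subsection{Self-Normalized Estimators}

Let $d=1$, and partition the coalitions into cells $C_k$, on each of which $\gamma$ vanishes either everywhere or nowhere. We keep only the $K_+$ cells with $\pi_k:=q(C_k)>0$. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $\gamma(S)u(S)$ given $S\in C_k$. Let $N_k$ count the observations in $C_k$, and let $\hat\mu_k$ be the average of $\gamma u$ over them. The H\'ajek-type estimator is
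\[
\hat\tau_m=\sum_{k:N_k>0}\pi_k\hat\mu_k .
\]
Its surrogate satisfies $\gamma h=\mu_k$ on $C_k$. Hence $\tau(h)=\sum_k\pi_k\mu_k=\tau(u)$, and
\begin{equation}\label{eq:psi-hajek}
\psi_h=\gamma u-\mu_k\quad\text{on }C_k .
\end{equation}

\subsection{Least-Squares Estimators}

For $\lambda>0$, the ridge WLS estimator is $\hat\tau_m=C_A^\top\hat\beta$, where $\hat\beta$ minimizes
\begin{equation}\label{eq:ridge}
\sum_{t=1}^m\tilde w(S_t)\{u(S_t)-z(S_t)^\top\beta\}^2+\lambda\|\beta\|^2 .
\end{equation}
Let $G=\E[\tilde wzz^\top]$, with pseudoinverse $G^+$. If $G\beta=0$, then $\E[\tilde w(z^\top\beta)^2]=0$, so $\tilde w^{1/2}z$ lies in the range of $G$ almost surely. Thus $G^+\E[\tilde wzv]$ solves the normal equations in \eqref{eq:rep}. Taking $v$ to be the indicator of one coalition shows that $\gamma=\tilde w\,C_A^\top G^+z$.

The surrogate is the population fit $h=z^\top\beta^\star$, where $\beta^\star=G^+\E[\tilde wzu]$. Since $\beta^\star$ is a minimizer in \eqref{eq:rep} for both $u$ and $h$, we have $\tau(h)=\tau(u)=C_A^\top\beta^\star$. Therefore
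\begin{equation}\label{eq:psi-wls}
\psi_h=C_A^\top G^+\,\tilde wz\,(u-z^\top\beta^\star).
\end{equation}
Any other population minimizer differs from $\beta^\star$ by an element of $\ker G$ and gives the same $\psi_h$.

\section{Non-Asymptotic Remainder Bounds}\label{sec:bounds}

\paragraph{H\'ajek-type estimators.}
Write $\pi_{\min}=\min_k\pi_k$, $\Gamma_2^2=K_+^{-1}\sum_k\E[\gamma(S)^2\mid S\in C_k]$, and $\Gamma_\infty=\sup|\gamma|$.

\begin{theorem}[Remainder bound for H\'ajek-type estimators]\label{thm:hajek}
For every $m\ge1$,
\[
\E(r_m^2)\le\|u\|_\infty^2\left\{\frac{4K_+\Gamma_2^2}{m^2}+\Gamma_\infty^2e^{-m\pi_{\min}}\right\}.
\]
\end{theorem}

This is \cite[Theorem~1]{LLZT} with explicit constants. The proof in Appendix~\ref{app:hajek} conditions on the cell labels, as the original does. It replaces a case split and a Chernoff bound by a classical inverse moment of the binomial distribution \cite{CS}.

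\paragraph{WLS estimators.}
Suppose that $G$ has rank $p\ge1$. Let $\sigma_{\min}^+(G)$ and $\sigma_{\max}(G)$ be its smallest nonzero and largest eigenvalues, and set
\begin{gather*}
L=\sup\tilde w\,z^\top G^+z,\qquad
\kappa_G=\frac{\sigma_{\max}(G)}{\sigma_{\min}^+(G)},\qquad
R_A^2=\sigma_{\max}(C_A^\top G^+C_A),\\
\|u\|_{2,\tilde w}^2=\E[\tilde wu^2],\qquad
\|u\|_{\infty,\tilde w}^2=\sup\tilde wu^2 .
\end{gather*}
The maximum leverage satisfies $L\ge\E[\tilde wz^\top G^+z]=p\ge1$.

\begin{theorem}[Remainder bound for WLS estimators]\label{thm:wls}
Let $\lambda=\nu\,\sigma_{\min}^+(G)$ with $\nu>0$. For every $m\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\E\|r_m\|^2\le R_A^2\biggl[\,
&\frac{32L}{m^2}\Bigl(3L+\frac{L^2}{m}+\nu^2\Bigr)\|u\|_{2,\tilde w}^2\\
&+p\Bigl(\frac{2m\kappa_G}{\nu}+8L^2\Bigr)e^{-3m/(16L)}\|u\|_{\infty,\tilde w}^2\biggr].
\end{split}
\end{equation}
\end{theorem}

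The first term comes from samples whose Gram matrix is bounded below, and the second from all other samples. For comparison, \cite[Theorem~2]{LLZT} assumes $\nu\asymp1$ and bounds the same quantity by
\begin{equation}\label{eq:old}
C_1R_A^2L^2\left[\frac{\log d_z}{m^2}\Bigl(1+\frac{L\log d_z}{m}\Bigr)\|u\|_{2,\tilde w}^2
+e^{-C_2m/L}d_zm^2\kappa_G^2\|u\|_{\infty,\tilde w}^2\right].
\end{equation}
Since $p\le d_z$ and $L,m,\kappa_G\ge1$, the bound \eqref{eq:main} implies \eqref{eq:old} term by term for $d_z\ge2$, with $C_2=3/16$.

\begin{remark}[The Case of One Feature]
When $d_z=1$, the factor $\log d_z$ in \eqref{eq:old} must be read as $\log(ed_z)$, as in the lemmas of \cite{LLZT}. With that reading, \eqref{eq:main} covers this case too. To see that the adjustment is needed, take $n=1$, $w=q\equiv1/2$, $z(\{1\})=1$, $z(\emptyset)=-1$, $C_A=2$, $u=z$, and $\lambda=1$. Then $r_m=-2/(m+1)$, which is not exponentially small.
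\end{remark}

\begin{remark}[Comparison with the Existing Proof]
The proof in \cite{LLZT} applies the matrix Bernstein inequality, integrates its tail to obtain an operator-norm moment, and passes to an injective tensor product. It then decouples the off-diagonal part by random sample splitting and estimates the diagonal part separately. Lemma~\ref{lem:moment} replaces this whole chain by one expansion of a square. The other use of matrix Bernstein, for the probability of the bad event, is replaced by Lemma~\ref{lem:tail}. On that event, comparing the ridge objective with its value at zero takes the place of the resolvent estimates.
\end{remark}

We next apply Theorem~\ref{thm:wls} to the two Shapley designs considered in \cite{LLZT}, which are recalled in Appendix~\ref{app:details}.

\begin{corollary}[KernelSHAP and LeverageSHAP]\label{cor:shap}
Let $n\ge2$ and $\nu\asymp1$, and let the target be the centered Shapley vector. There are constants $C,c>0$ such that
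\[
\E\|r_m\|^2\le C\|u\|_\infty^2
\begin{cases}
\dfrac{n^2\log^3n}{m^2}\Bigl(1+\dfrac{n\log n}{m}\Bigr)+n^3\log^3n\;e^{-cm/(n\log n)},&\text{KernelSHAP},\\[2ex]
\dfrac{n^2\log n}{m^2}\Bigl(1+\dfrac nm\Bigr)+n^4e^{-cm/n},&\text{LeverageSHAP}.
\end{cases}
\]
\end{corollary}

Suppose that $u$ is bounded and $V$ is at least of order $n$. For $0<\epsilon\le1$, the quantity $V/m$ then approximates the mean squared error of LeverageSHAP to relative error $\epsilon$ once $m=\Omega(n\log n/\epsilon^2)$. This removes the extra logarithm noted after \cite[Corollary~2]{LLZT}.

\section{Discussion}

Mean-square control of the WLS remainder requires only a lower bound on the sample Gram matrix. The logarithms in \eqref{eq:old} come from controlling its fluctuation in every direction, although only one direction enters the normal equations. The trace inequality \eqref{eq:trace} below holds for increments of any rank, so the same approach may be useful for the bundled sampling designs discussed in \cite{LLZT}. We do not pursue that extension here.

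\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hajek}}\label{app:hajek}

\begin{proof}
By \eqref{eq:expansion} and \eqref{eq:psi-hajek},
\[
r_m=\sum_{k:N_k>0}\Bigl(\pi_k-\frac{N_k}m\Bigr)(\hat\mu_k-\mu_k)-\sum_{k:N_k=0}\pi_k\mu_k .
\]
Given the cell labels, the differences $\hat\mu_k-\mu_k$ are independent and centered, with variances $\sigma_k^2/N_k$. Using $1/N_k\le2/(N_k+1)$ in the first sum and Jensen's inequality in the second, we obtain
\[
\E(r_m^2)\le\frac2{m^2}\sum_k\sigma_k^2\,\E\frac{(N_k-m\pi_k)^2}{N_k+1}+\sum_k\pi_k\mu_k^2(1-\pi_k)^m .
\]
Fix $k$, and put $a=m\pi_k$ and $g=\E(N_k+1)^{-1}=\int_0^1(1-\pi_ks)^m\,ds\le\min\{1,1/a\}$. Writing $N_k-a=(N_k+1)-(a+1)$ gives
\[
\E\frac{(N_k-a)^2}{N_k+1}=(a^2+2a+1)g-(a+1)\le(a+2+1)-(a+1)=2 .
\]
Finally, $\sum_k\sigma_k^2\le\|u\|_\infty^2K_+\Gamma_2^2$, $|\mu_k|\le\|u\|_\infty\Gamma_\infty$, and $(1-\pi_k)^m\le e^{-m\pi_{\min}}$.
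\end{proof}

\subsection{Proof of Theorem~\ref{thm:wls}}\label{app:wls}

We use two lemmas, whose proofs follow that of the theorem. In both, $(x_t,b_t)_{t=1}^m$ are bounded i.i.d.\ pairs of vectors in a $p$-dimensional Euclidean space, with
\begin{equation}\label{eq:iso}
\E(x_tx_t^\top)=I,\qquad\|x_t\|^2\le L,\qquad\E b_t=0 .
\end{equation}
Write $H=\sum_tx_tx_t^\top$, $\bar b=m^{-1}\sum_tb_t$, and $B_t=x_tx_t^\top-I$. Since $L\ge1$, we have
\begin{equation}\label{eq:B}
\E B_t=0,\qquad\|B_t\|_{\rm op}\le L,\qquad\E B_t^2=\E(\|x_t\|^2x_tx_t^\top)-I\preceq LI .
\end{equation}

\begin{lemma}[Mean square of one vector]\label{lem:moment}
$\E\|(H-mI)\bar b\|^2\le(3L+L^2/m)\,\E\|b_1\|^2$.
\end{lemma}

\begin{lemma}[Smallest eigenvalue]\label{lem:tail}
The event $\mathcal E=\{H\succeq mI/4\}$ satisfies $\PP(\mathcal E^c)\le p\,e^{-3m/(16L)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wls}]
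We change coordinates and then treat $\mathcal E$ and its complement.

\paragraph{Step 1: Whiten the design.}
A component of $\beta$ in $\ker G$ only increases the penalty in \eqref{eq:ridge}, so $\hat\beta$ lies in the range of $G$. We work on this $p$-dimensional space, where $G$ is invertible. Set
\begin{gather*}
x_t=\tilde w(S_t)^{1/2}G^{-1/2}z(S_t),\qquad y_t=\tilde w(S_t)^{1/2}u(S_t),\qquad\Lambda=\lambda G^{-1},\\
\theta=G^{1/2}\beta^\star=\E(x_ty_t),\qquad\varepsilon_t=y_t-x_t^\top\theta,\qquad b_t=x_t\varepsilon_t .
\end{gather*}
Then \eqref{eq:iso} holds, $(\nu/\kappa_G)I\preceq\Lambda\preceq\nu I$, and $\|\theta\|^2+\E\varepsilon_1^2=\|u\|_{2,\tilde w}^2$. The vector $\hat\theta=G^{1/2}\hat\beta$ minimizes
\[
F(\vartheta)=\sum_t(y_t-x_t^\top\vartheta)^2+\vartheta^\top\Lambda\vartheta .
\]
Let $\tilde\theta=\theta+\bar b$ be its first-order approximation, and let $\Delta=\hat\theta-\tilde\theta$. By \eqref{eq:expansion} and \eqref{eq:psi-wls}, $r_m=C_A^\top G^{-1/2}\Delta$. Hence $\|r_m\|^2\le R_A^2\|\Delta\|^2$.

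\paragraph{Step 2: Substitute into the normal equations.}
We have $(H+\Lambda)\hat\theta=\sum_tx_ty_t=H\theta+m\bar b$. Subtracting $(H+\Lambda)\tilde\theta$ gives
\[
(H+\Lambda)\Delta=-(H-mI)\bar b-\Lambda\tilde\theta .
\]
On $\mathcal E$, the left side has length at least $m\|\Delta\|/4$. Moreover, $\E\|b_1\|^2\le L\,\E\varepsilon_1^2$, so both $\E\|b_1\|^2$ and $\E\|\tilde\theta\|^2=\|\theta\|^2+\E\|b_1\|^2/m$ are at most $L\|u\|_{2,\tilde w}^2$. Lemma~\ref{lem:moment} now yields
\begin{align*}
\E(\|\Delta\|^2\mathbf 1_{\mathcal E})
&\le\frac{32}{m^2}\Bigl\{\E\|(H-mI)\bar b\|^2+\nu^2\,\E\|\tilde\theta\|^2\Bigr\}\\
&\le\frac{32L}{m^2}\Bigl(3L+\frac{L^2}m+\nu^2\Bigr)\|u\|_{2,\tilde w}^2 .
\end{align*}

\paragraph{Step 3: Compare with the zero fit.}
Let $Y=\|u\|_{\infty,\tilde w}$, so that $|y_t|\le Y$ and $\|\theta\|\le Y$. For every sample,
\[
\frac{\nu}{\kappa_G}\|\hat\theta\|^2\le F(\hat\theta)\le F(0)\le mY^2,
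\qquad
\|\tilde\theta\|=\Bigl\|\frac1m\sum_t(x_ty_t-B_t\theta)\Bigr\|\le2LY .
\]
Therefore $\E(\|\Delta\|^2\mathbf 1_{\mathcal E^c})\le(2m\kappa_G/\nu+8L^2)\,Y^2\,\PP(\mathcal E^c)$. Applying Lemma~\ref{lem:tail} and adding the bound from Step~2 proves \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
Put $M=\E\|b_1\|^2$ and expand the square:
\[
m^2\,\E\|(H-mI)\bar b\|^2=\sum_{s,t,s',t'}\E\langle B_sb_t,B_{s'}b_{t'}\rangle .
\]
A term vanishes if some index occurs exactly once, because $B_t$ and $b_t$ are centered. Each of the $m$ terms with four equal indices is at most $L^2M$, by \eqref{eq:B}. In the other $3m(m-1)$ terms the indices form two pairs. By \eqref{eq:B} and Cauchy--Schwarz, each such term is at most $LM$:
\begin{align*}
\E\|B_1b_2\|^2&=\E\{b_2^\top(\E B_1^2)b_2\}\le LM,\\
\E\langle B_1b_2,B_2b_1\rangle&\le\E\|B_1b_2\|^2\le LM,\\
\E\langle B_1b_1,B_2b_2\rangle&=\|\E(B_1b_1)\|^2=\sup_{\|v\|=1}\{\E\langle B_1v,b_1\rangle\}^2\le LM .
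\end{align*}
The sum is thus at most $3m^2LM+mL^2M$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
For every real $\delta$,
\begin{equation}\label{eq:scalar}
e^{-\delta}(1+\delta)(1-\delta/2)\le(1-\delta/4)^2 .
\end{equation}
Indeed, the left side is negative for $\delta>2$. For $\delta\le2$ it is at most $1-\delta/2$, since $1+\delta\le e^\delta$.

Let $X$ and $D$ be symmetric matrices with $0\preceq D\preceq I$. Choose orthonormal eigenbases with $Xf_i=a_if_i$ and $(X+D)g_j=c_jg_j$. Put $\delta_{ij}=c_j-a_i$ and $\omega_{ij}=(f_i^\top g_j)^2$. Since $f_i^\top Dg_j=\delta_{ij}f_i^\top g_j$, Parseval's identity gives
\[
\sum_j\omega_{ij}\delta_{ij}^k=f_i^\top D^kf_i,\qquad
\sum_i\omega_{ij}\delta_{ij}^k=g_j^\top D^kg_j,\qquad k=0,1,2 .
\]
Multiplying \eqref{eq:scalar} at $\delta_{ij}$ by $e^{-a_i}\omega_{ij}$ and summing over $i,j$ therefore yields
\[
\tr\bigl[e^{-(X+D)}(I+D)(I-D/2)\bigr]\le\tr\bigl[e^{-X}(I-D/4)^2\bigr].
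\]
As $D^2\preceq D$, we have $(I+D)(I-D/2)\succeq I$ and $(I-D/4)^2\preceq I-7D/16$. Hence
\begin{equation}\label{eq:trace}
\tr e^{-(X+D)}\le\tr\bigl[e^{-X}(I-7D/16)\bigr].
\end{equation}

Apply \eqref{eq:trace} with $X=\sum_{s<t}x_sx_s^\top/L$ and $D=x_tx_t^\top/L$, for $t=1,\dots,m$. Each time, $D$ is independent of $X$ and has mean $I/L$, so
\[
\E\tr e^{-H/L}\le p\Bigl(1-\frac7{16L}\Bigr)^m\le p\,e^{-7m/(16L)} .
\]
On $\mathcal E^c$ we have $\tr e^{-H/L}\ge e^{-m/(4L)}$, and Markov's inequality completes the proof.
\end{proof}

\section{Details for KernelSHAP and LeverageSHAP}\label{app:details}

The designs and the calculation of their parameters are those of \cite[Appendix~C.2]{LLZT}. Let $A=C_A=I-\mathbf 1\mathbf 1^\top/n$, and let $\mathbf 1_S$ be the indicator vector of $S$. For $s=|S|\in\{1,\dots,n-1\}$, set
\[
z(S)=A\mathbf 1_S,\qquad w(S)=\frac{n-1}{\binom ns s(n-s)},
\]
and give zero weight to $\emptyset$ and $[n]$. KernelSHAP samples proportionally to $w$. LeverageSHAP draws $s$ uniformly and then draws a uniform coalition of size $s$.

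\begin{proof}[Proof of Corollary~\ref{cor:shap}]
By symmetry, the average of $zz^\top$ over coalitions of size $s$ is a multiple of $A$, and its trace is $s(n-s)/n$. Hence $G=(n-1)A/n$. It follows that $p=n-1$, $\kappa_G=1$, $R_A^2\le2$, and $z^\top G^+z=s(n-s)/(n-1)$. Under either design,
\[
\|u\|_{2,\tilde w}^2\le W\|u\|_\infty^2,\qquad W:=\sum_Sw(S)=\sum_{s=1}^{n-1}\frac{n-1}{s(n-s)}=O(\log n).
\]
For KernelSHAP, $\tilde w\equiv W$, so $L\le nW$ and $\|u\|_{\infty,\tilde w}^2\le W\|u\|_\infty^2$. For LeverageSHAP, $\tilde w=(n-1)^2/\{s(n-s)\}$, so $L=n-1$ and $\|u\|_{\infty,\tilde w}^2\le n\|u\|_\infty^2$. Substitute these bounds into \eqref{eq:main}. The factor $m$ in the second term is absorbed using $m\,e^{-3m/(32L)}\le32L/3$.
\end{proof}

\end{document}
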